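# The Minimal Signal Strength for Estimating the Proportion of Nonzero Normal Means under Many Factors with Random Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong dependence, the proportion of false null hypotheses is usually estimated after subtracting estimated principal factors. We determine how weak the signals can be when $m$ normal test statistics have a known correlation matrix with $k\le m/\ln m$ factors, uniformly random loadings and a common residual variance $\sigma^2$, and the proportion is at most a fixed number below $1/2$. We prove a lower bound on the signal strength that any estimator needs for uniform consistency in absolute error, and we construct an estimator that matches its order. When $\sigma$ is a fixed negative power of $\ln m$, the threshold has the same order as for an oracle who observes the factors if and only if $\ln(m/k)\gtrsim\sqrt{\ln m\,\ln\ln m}$. The threshold can be of smaller order than the error of every estimator of the factor component.

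## 1 Introduction

Adaptive false discovery rate procedures gain power by estimating how many null hypotheses are false. For test statistics $\mathbf Z\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^m$, the target is
$$\pi=\pi(\boldsymbol\mu)=m^{-1}|\{i:\mu_i\ne0\}|.$$
Uniformly consistent estimation requires a floor on the nonzero $|\mu_i|$. Earlier work relevant to this floor falls into three groups.

1. *Fourier methods.* Jin and Cai (2007) and Jin (2008) estimate $\pi$ from the empirical characteristic function, and Chen (2014) allows weak dependence. Cai and Jin (2010) and Carpentier and Verzelen (2019) give minimax results under independence. For a non-vanishing proportion and independent errors of variance $\sigma^2$, the critical signal strength has order $\sigma/\sqrt{\ln m}$.

2. *Factor adjustment.* Chen and Doerge (2012) use the principal factor approximation (PFA) of Fan et al. (2012), estimate the factors by penalized least squares, and apply Jin's method to the residuals. Their consistency theorem assumes residual variances $O(1/\ln m)$, the floor $\ln\ln m/\sqrt{2\ln m}$, and conditions for support recovery. Bai and Jeng (2025) also use PFA to estimate $\pi$. Harada (2026) estimates the factors and the proportion jointly, with theory for a fixed number of factors and diverging signals.

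3. *Robust estimation of a nuisance parameter.* With a constant fraction of signals, Kotekal and Gao (2024) show that a common shift can be estimated at the rate $\sigma/\sqrt{\ln m}$ and no faster. For $k$ regression coefficients and a small constant fraction of contaminated responses, Diakonikolas et al. (2026) obtain the optimal rate $\sigma/\sqrt{\ln(m/k)}$.

To our knowledge, none of this work determines the floor when the number $k$ of factors grows and the residual variance vanishes. The third group suggests the answer $\sigma/\sqrt{\ln(m/k)}$, since errors of that size remain in the adjusted statistics. We show that neither this value nor $\sigma/\sqrt{\ln m}$ is correct in general. For uniformly random loadings, a common residual variance $\sigma^2$, $k\le m/\ln m$ and $\pi\le\bar\pi<1/2$, the threshold has order
$$\tau=\frac{\sigma}{\sqrt\Lambda},\qquad \Lambda=\min\Big\{L,\ \ell+\sigma^2L+\frac{\ell^2}{D}\Big\},\tag{1}$$
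where
$$L=\ln m,\qquad \ell=\ln\frac mk,\qquad D=\ln\Big(e+\frac{\ell^2}{\sigma^2L}\Big).$$

The lower bound has three steps. First, we plant a direction along which the loadings have a very small heavy tail. Next, we use that tail to build two priors with different proportions that agree in order $\ln m$ Hermite coefficients. Finally, we exchange the priors one coordinate at a time. For the upper bound, a superoscillating function corrects the bias left by an imperfect estimate of the factors.

## 2 Principal Factor Approximation for Random Loadings

Throughout, $1\le k\le m/\ln m$ and $\sigma\in(0,1]$ may depend on $m$, and limits are taken as $m\to\infty$. Put $K=m/k$ and $\rho=\sqrt{1-\sigma^2}$. Let $\mathbf B$ be an $m\times k$ matrix with unit rows $\mathbf b_i'$. We observe
$$\mathbf Z=\boldsymbol\mu+\rho\mathbf B\mathbf w+\sigma\boldsymbol\varepsilon\sim N(\boldsymbol\mu,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\rho^2\mathbf B\mathbf B'+\sigma^2\mathbf I,\tag{2}$$
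where $\mathbf w$ and $\boldsymbol\varepsilon$ are independent standard normal vectors. Both $\mathbf B$ and $\sigma$ are known. By *random loadings* we mean that the $\mathbf b_i$ are drawn independently and uniformly from the unit sphere and then held fixed.

Fix $\bar\pi\in(0,1/2)$ and define
$$\Theta(r)=\{\boldsymbol\mu:\ \pi(\boldsymbol\mu)\le\bar\pi,\ \ |\mu_i|\ge r\text{ whenever }\mu_i\ne0\}.$$
The letters $c$ and $C$ denote positive constants that depend at most on $\bar\pi$.

Let $\mathbf P$ be the projection onto the column space of $\mathbf B$. PFA with $k$ factors splits $\mathbf Z-\boldsymbol\mu$ into the major vector $\boldsymbol\eta=\mathbf P(\mathbf Z-\boldsymbol\mu)$ and the minor vector $\mathbf v=\sigma(\mathbf I-\mathbf P)\boldsymbol\varepsilon$. For random loadings, $\max_{i,j}|P_{ij}|\le12/K$ with probability tending to one (Section A.1). Hence:

1. The covariance of $\mathbf v$ has Frobenius norm at most $\sqrt m$, so condition (5) of Chen and Doerge (2012) holds with $\delta=1/2$.
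2. The correlations between distinct components of $\mathbf v$ tend to zero uniformly, so their condition (12) holds.
3. Every $v_i$ has variance $\sigma^2(1+o(1))$, so their requirement on the residual variances is $\sigma^2L=O(1)$.

## 3 Lower Bound on Signal Strength

**Theorem 1** *Consider model (2) with $1\le k\le m/\ln m$ and random loadings. There is $c>0$ such that, with probability tending to one over $\mathbf B$,*
$$\inf_{\hat\pi}\ \sup_{\boldsymbol\mu\in\Theta(c\tau),\ \pi(\boldsymbol\mu)\ge c}P_{\boldsymbol\mu}\big(|\hat\pi-\pi|\ge c\big)\ge\frac13.$$

Since the proportions here stay away from zero, Theorem 1 also rules out uniform consistency of the ratio $\hat\pi/\pi$. When $\Lambda=o(L)$, the bound exceeds by an unbounded factor the one obtained by revealing $\mathbf w$ and using the theory for independent errors.

The proof uses a hidden direction with matched moments, an idea from Diakonikolas et al. (2017). It also matches characteristic functions near zero, as in Cai and Jin (2010) and Kotekal and Gao (2024). The additional difficulty is that the factors have a known law, so the data carry some information on the hidden direction under both priors.

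A special case of the construction limits the estimation of the major vector.

**Theorem 2** *In the setting of Theorem 1, assume also $\ell\le L/200$ and $\sigma^2\le1/2$. There is $c>0$ such that, in probability over $\mathbf B$,*
$$\inf_{\hat{\boldsymbol\eta}}\ \sup_{\boldsymbol\mu\in\Theta(c\sigma/\sqrt\ell)}P_{\boldsymbol\mu}\Big(m^{-1/2}\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|\ge\frac{c\sigma}{\sqrt\ell}\Big)\to1.$$

This is the rate of Diakonikolas et al. (2026). Theorem 2 shows that it persists when the coefficients have a known normal law and the contamination consists of separated mean shifts.

## 4 Construction of Superoscillating Estimator

We use the kernel of Jin (2008), scaled as in Chen and Doerge (2012):
$$\kappa_\varsigma(t,x)=\int_{-1}^1(1-|\zeta|)e^{(t\zeta\varsigma)^2/2}\cos(t\zeta x)\,d\zeta.$$
If $X\sim N(y,\varsigma^2)$, then $E\kappa_\varsigma(t,X)=\Psi(ty)$, where $\Psi(x)=2(1-\cos x)/x^2$. Note that $\Psi(0)=1$ and $0\le\Psi(x)\le\min(1,4/x^2)$.

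Given a vector $\mathbf z$ and a noise level $\varsigma$, put $t_0=\sqrt\ell/(2\varsigma)$ and
$$\Pi(\mathbf a)=1-\frac1m\sum_{i=1}^m\kappa_\varsigma\big(t_0,z_i-\sqrt k\,\mathbf b_i'\mathbf a\big).$$
The *pilot* is a measurable choice of $\hat{\mathbf a}\in\mathbb R^k$ with $\Pi(\hat{\mathbf a})\le\inf\Pi+1/m$. This is a Fourier counterpart of the profile criterion of Harada (2026).

For a floor $r$, the estimator $\hat\pi$ is the output of the following steps, truncated to $[0,1]$.

1. If $\Lambda\le10\ell$, compute the pilot from $(\mathbf Z,\sigma)$ and return $\Pi(\hat{\mathbf a})$.

2. Otherwise draw an independent $\mathbf Z^\circ\sim N(\mathbf 0,\boldsymbol\Sigma)$ and set $\mathbf Z^\pm=\mathbf Z\pm\mathbf Z^\circ$. This standard device (see, e.g., Cai and Low, 2011) gives two independent $N(\boldsymbol\mu,2\boldsymbol\Sigma)$ vectors. Compute the pilot from $(\mathbf Z^+,\sqrt2\sigma)$ and set
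$$\mathbf h=\mathbf P\mathbf Z^+-\sqrt k\,\mathbf B\hat{\mathbf a},\qquad \mathbf U=(\mathbf I-\mathbf P)\mathbf Z^-+\mathbf h,\qquad \mathbf V=\mathbf P\mathbf Z^--\mathbf h.$$

3. Put $t=(r\tau)^{-1/2}$ and $\Omega=\sqrt L/10$. For $|\xi|\le t$, let $A_\xi(x)=e^{\mathrm i\xi x}$ if $t\le\Omega$. If $t>\Omega$, let
$$A_\xi(x)=\Big(\cos\frac{\Omega x}{n}+\mathrm i\frac{\xi}{\Omega}\sin\frac{\Omega x}{n}\Big)^n,\qquad n=\Big\lfloor\frac{\ell}{2D}\Big\rfloor.\tag{3}$$
Section A.5 shows that $n\ge1$ in this case for large $m$ when $r/\tau\to\infty$. In both cases write $A_\xi(x)$ as a finite sum $\sum_jc_j(\xi)e^{\mathrm i\omega_j(\xi)x}$ with $|\omega_j(\xi)|\le\Omega$.

4. With $\boldsymbol\Gamma=\mathbf P\boldsymbol\Sigma$, define
$$W(\xi,\omega)=\frac1m\sum_{i=1}^m\exp\big\{\mathrm i(\xi U_i+\omega V_i)+\xi^2\sigma^2(1-P_{ii})+\omega^2\Gamma_{ii}\big\},$$
and return
$$1-\operatorname{Re}\int_{-1}^1(1-|\zeta|)\sum_jc_j(t\zeta)\,W\big(t\zeta,\omega_j(t\zeta)\big)\,d\zeta.\tag{4}$$

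The function (3) is the classical example of a superoscillation, which goes back to Aharonov and coauthors (see Berry and Popescu, 2006). Near zero it imitates frequency $\xi$ while using only frequencies up to $\Omega$. It lets us undo the error of the pilot using $\mathbf V$, whose noise can be far larger than that error.

## 5 Consistency and Comparison with the Oracle

**Theorem 3** *Consider model (2) with $1\le k\le m/\ln m$, and assume Conditions 1 and 2 in Section A.1. Random loadings satisfy them with probability tending to one. If $r/\tau\to\infty$, then*
$$\sup_{\boldsymbol\mu\in\Theta(r)}E_{\boldsymbol\mu}|\hat\pi-\pi|\to0.$$

Theorems 1 and 3 identify $\tau$ as the order of the minimal signal strength for random loadings. Three cases of (1) are listed below, with $b$ fixed.

| Residual standard deviation | Order of $\tau$ |
|---|---|
| $\sigma$ bounded away from $0$ | $1/\sqrt{\ln m}$ |
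| $\sigma=(\ln m)^{-b}$, $b>1/2$ | $\sigma\max\big\{1/\sqrt{\ln m},\ \sqrt{\ln\ln m}/\ln(m/k)\big\}$ |
| $\sigma\le m^{-b}$, $b>0$ | $\sigma/\sqrt{\ln(m/k)}$ |

An oracle who observes $\mathbf w$ has independent errors, and hence the threshold $\sigma/\sqrt L$.

**Corollary 1** *Let $\sigma=(\ln m)^{-b}$ for a fixed $b>0$, and let $1\le k\le m/\ln m$. Then $\tau\asymp\sigma/\sqrt{\ln m}$ if and only if $\ln(m/k)\gtrsim\sqrt{\ln m\,\ln\ln m}$.*

Indeed, here $\sigma^2L=o(L)$ and $D\lesssim\ln L$, which gives sufficiency. Conversely, $\Lambda\gtrsim L$ forces $\ell^2\gtrsim L$. Then $D\gtrsim\ln L$, and so $\ell^2\gtrsim L\ln L$.

## 6 Conclusion and Discussion

For model (2) with random loadings and $k\le m/\ln m$, we have found how far the floor of Chen and Doerge (2012) can be lowered. In their regime $\sigma^2L=O(1)$, any floor of larger order than $\tau$ suffices for consistency in absolute error, and a small constant multiple of $\tau$ does not.

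Their paper ends by asking for an estimator of $\pi$ that does not rest on consistent estimation of the factors. Our results give a quantitative separation of the two tasks. Under the assumptions of Theorem 2, suppose $\tau\ll r\ll\sigma/\sqrt\ell$. Then $\pi$ is uniformly consistently estimable on $\Theta(r)$, although every estimator of the major vector has worst-case error of larger order than $r$.

Several restrictions remain. We do not treat $k>m/\ln m$ or unequal residual variances. Theorem 3 gives ratio consistency only when $\pi$ stays away from zero. The lower bounds use means that depend on $\mathbf B$ and have no prescribed upper bound. Finally, the pilot is a global optimizer, and we do not claim that it can be computed in polynomial time.

## A Technical Proofs

All statements below are for sufficiently large $m$. We write $\phi_\varsigma$ for the $N(0,\varsigma^2)$ density, $\phi=\phi_1$, and TV for total variation distance. By the Cauchy–Schwarz inequality and Plancherel's identity,
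$$\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2).\tag{5}$$

### A.1 Regularity Conditions

Let $\vartheta$ be $\sqrt k$ times one coordinate of a uniform unit vector in $\mathbb R^k$. We use the standard bounds, for $x\ge0$ and $0\le a<1/2$,
$$P(|\vartheta|\le x)\le x,\qquad P(|\vartheta|>x)\le2e^{-x^2/2},\qquad Ee^{a\vartheta^2}\le(1-2a)^{-1/2}.\tag{6}$$

**Condition 1:** For every unit vector $\mathbf u$ and every $x\ge0$,
$$\Big|m^{-1}\big|\{i:\sqrt k|\mathbf b_i'\mathbf u|\le x\}\big|-P(|\vartheta|\le x)\Big|\le K^{-1/3}.$$

**Condition 2:** $\|\boldsymbol\Sigma\|_F\le Lm/\sqrt k$.

For $m$ independent random points and a class of sets of VC dimension $v$, the expected largest deviation of empirical frequencies from their means is at most $C\sqrt{v/m}$. See Vershynin (2018, Theorem 8.3.23), whose symmetrization proof does not need identical distributions. Applied to half-spaces, this and Markov's inequality give Condition 1 with probability tending to one. The same holds for Condition 2, because $E\|\boldsymbol\Sigma\|_F^2\le m+m^2/k$.

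Taking $x=1/2$ in Condition 1 gives
$$\mathbf B'\mathbf B\succeq(K/12)\mathbf I,\tag{7}$$
and hence $|P_{ij}|\le12/K$.

### A.2 Two Constructions on the Line

Fix $\lambda=\bar\pi/5<1/10$. The first lemma gives measures with and without a large atom that are nearly equal after smoothing.

**Lemma 1** *There are $c_0,C_0>0$ with the following property. If $\varsigma T\ge1$ and $0<d\le c_0/T$, there exist a positive probability density $\bar f$ and probability measures $M_z$ $(z\in\mathbb R)$ and $S_z$ $(|z|\le c_0/T)$ on $z+d\mathbb Z$ such that:*

*(a) $1-2\lambda\le S_z(\{z\})\le1-\lambda$. All other atoms of $S_z$, and all atoms of $M_z$, have mass at most $C_0dT\le\lambda/2$.*

*(b) If $H$ is any of these measures, then $H*\phi_\varsigma\le C\bar f$ and $\|H*\phi_\varsigma-\bar f\|_1\le Ce^{-\varsigma^2T^2/16}$.*

*Proof.* By scaling, take $T=1$. The densities
$$\Phi(x)=\frac{1-\cos x}{\pi x^2},\qquad F(x)=\frac{2(x-\sin x)}{\pi x^3}$$
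(with $\pi$ the circle constant here) have Fourier transforms $(1-|t|)_+$ and $(1-|t|)_+^2$. Also $F\asymp(1+x^2)^{-1}$ and $\Phi+|\Phi'|\le CF$.

Put $a=1+1/\lambda$, $\Phi_a(x)=a\Phi(ax)$, $F_a(x)=aF(ax)$, and
$$\kappa=(1+\lambda)\Phi_a-\lambda\Phi,\qquad f=(1-\lambda)\Phi_a+\lambda F_a,\qquad p=\frac{1-\lambda}{1+\lambda}.$$
Then $\hat\kappa=1$ on $[-1,1]$ and $f\asymp(1+x^2)^{-1}$. For $|z|\le c_0$ with $c_0$ small,
$$p\kappa(\cdot-z)\le(1-\lambda)\Phi_a+C|z|F_a\le f.$$
Thus $f_z=f-p\kappa(\cdot-z)$ satisfies $0\le f_z\le Cf$. Define
$$M_z=d\sum_{x\in z+d\mathbb Z}f(x)\delta_x,\qquad S_z=p\delta_z+d\sum_{x\in z+d\mathbb Z}f_z(x)\delta_x,\qquad \bar f=f*\phi_\varsigma.$$
The transforms of $f$ and $f_z$ vanish outside $[-a,a]$. For small $c_0$, Poisson summation therefore shows that both measures have transform $\hat f$ on $[-1,1]$. In particular they have mass one. Part (a) follows from the boundedness of $f$, after decreasing $c_0$.

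For $0<h\le\varsigma$, we have
$$\phi_\varsigma(x-y)\le \frac{e^{1/2}}{2h}\int_{y-h}^{y+h}\phi_\varsigma(x-y')\,dy'.$$
Apply this with $h=1$ to $p\delta_z$ and with $h=d/2$ to the lattice terms. This gives $H*\phi_\varsigma\le C\bar f$.

Finally, take a smooth cutoff $\chi_0$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\hat\psi(t)=(1-\chi_0(t))e^{-\varsigma^2t^2/2}$. Then $(H-f)*\phi_\varsigma=(H-f)*\psi$, and (5) gives $\|\psi\|_1\le Ce^{-\varsigma^2/16}$. ∎

The second lemma gives weights with many vanishing moments. They have a Gaussian envelope apart from a distant part of very small mass.

**Lemma 2** *Let $1\le n\le J$ and $R\ge2$ be integers. There are weights $\nu_j=\nu_{-j}$ on the integers $|j|\le2RJ$, with $\nu_0=1$, that annihilate all polynomials of degree at most $2J$ and satisfy*
$$\sum_{|j|\le2n}|\nu_j|e^{j^2/(8n)}\le C,\qquad \sum_{|j|>2n}|\nu_j|\le CR^{-2n}.$$

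*Proof.* Let $y_0=2$ and $y_i=2i-1$ for $i\ge1$. Put $z_i=y_i$ for $0\le i\le n$ and $z_i=Ry_i$ for $n<i\le J$. Set
$$l_i=\prod_{0\le p\le J,\ p\ne i}\Big(1-\frac{z_i^2}{z_p^2}\Big)^{-1},\qquad \nu=\delta_0-\frac12\sum_{i=0}^Jl_i(\delta_{z_i}+\delta_{-z_i}).$$
Symmetry and Lagrange interpolation in the variable $z^2$ give the vanishing moments.

The product formula for the cosine gives $|l_0|\le1$. Differentiating that formula at its zeros gives
$$\prod_{p\ge0,\ p\ne i}|1-y_i^2/y_p^2|\ge cy_i^3\qquad(i\ge1).$$

For $1\le i\le n$, use $(1-x)/(1-x/R^2)\le e^{-3x/4}$ on $[0,1]$ and $\sum_{p>n}y_p^{-2}\ge1/(6n)$. We obtain
$$|l_i|\le Cy_i^{-3}\prod_{p>n}\frac{1-y_i^2/y_p^2}{1-y_i^2/(R^2y_p^2)}\le Cy_i^{-3}e^{-y_i^2/(8n)}.$$

For $i>n$, each factor with $p\le n$ satisfies $|1-R^2y_i^2/y_p^2|\ge R^2|1-y_i^2/y_p^2|$. The factors with $n<p\le J$ do not involve $R$, and those with $p>J$ in the infinite product lie in $(0,1)$. Hence $|l_i|\le CR^{-2n}y_i^{-3}$. Summing over $i$ completes the proof. ∎

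### A.3 Proof of Lower Bound (Theorem 1)

Write $\Lambda_0=\ell+\sigma^2L+\ell^2/D$. We use the usual argument with two priors. Suppose that both priors are asymptotically supported in the parameter class, that $\pi$ concentrates under them at values at least $3c$ apart, and that the laws of the data are $o(1)$ apart in TV. Then every estimator errs by at least $c$ with worst-case probability at least $1/2-o(1)$.

**The case $\Lambda_0>L/200$.** Here $\tau\le C\sigma/\sqrt L$, and the classical argument suffices. Apply Lemma 1 with $\varsigma=\sigma$, $T=8\sqrt L/\sigma$ and $d=c_0/T\ge c\tau$. Draw the $\mu_i$ independently from $S_0$, or from $(1-\lambda)S_0+\lambda M_0$.

The two non-null probabilities lie in $[\lambda,3\lambda]$ and differ by at least $\lambda/2$. The laws of $\boldsymbol\mu+\sigma\boldsymbol\varepsilon$ are at most $Cme^{-4L}$ apart, and so are those of $\mathbf Z$. This proves the claim for every $\mathbf B$.

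From now on $\Lambda=\Lambda_0\le L/200$. In particular, $\sigma^2\le1/2$ and $L\le K\le m^{1/200}$.

**Step 1: Choice of parameters.** For a small constant $c_1$, put
$$\varsigma=\frac\sigma2,\qquad T=\frac{40\sqrt\ell}{\varsigma},\qquad s=\frac{c_1}T,\qquad n=\Big\lceil\frac{200\Lambda_0}{\ell}\Big\rceil,\qquad J=\lceil2L\rceil,$$
$$R=\big\lceil e^{\min(D/4,\ell)}\big\rceil,\qquad h=\frac1{\sqrt{8n}},\qquad d=sh,\qquad G=\frac{2RJ}{\sqrt n},\qquad q=\frac{n}{100R^2J}.$$
Then $d\ge c\tau$, $2\le R\le2K$, and $200\max(1,\ell/D)\le n\le J\le3K$. Consequently
$$R^{-2n}\le K^{-100},\qquad G\le K^2,\qquad 2e(G^2/J+1)q\le e^{-1}.\tag{8}$$
Moreover,
$$\frac{n\ell}{\sigma^2L}\ge200\Big(1+\frac{e^D-e}{D}\Big)\ge\frac{e^D}{D}\ge e^{D/2}\ge\frac{R^2}4.$$
So $q\ge\sigma^2/(1200\ell)$, and for small $c_1$,
$$K^{-4}\le q\le1/4,\qquad s\le\sqrt q/8.\tag{9}$$

**Step 2: Two laws for one coordinate.** Take the measures of Lemma 1 and the weights of Lemma 2. Let $\chi=\frac12\mathbf 1_{[-1,1]}$ and
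$$\gamma_0(g)=\beta\sum_{|j|\le2n}|\nu_j|\chi(g-hj),\qquad \gamma_1(g)=\beta\sum_{|j|>2n}|\nu_j|\chi(g-hj),\qquad \alpha=\int\gamma_1.$$
Both functions vanish outside $[-G,G]$. If $|g-hj|\le1$, then $g^2/2\le1+j^2/(8n)$. By Lemma 2 and (8), we can therefore fix a constant $\beta>0$ such that
$$\gamma_0\le\phi/2,\qquad \beta\sum_j|\nu_j|\le\lambda,\qquad \alpha\le K^{-100}.$$

Take $c_1\le c_0\sqrt\lambda$. Let $H_g=S_{sg}$ for $|g|\le\lambda^{-1/2}$ and $H_g=M_{sg}$ otherwise. Define probability laws for a pair $(g,\theta)$ by
$$\begin{aligned}P_\pm(dg,d\theta)={}&\{(1-\alpha)\phi(g)-\gamma_0(g)\}H_g(d\theta)\,dg\\&+\beta\sum_j\chi(g-hj)\big\{(\pm\nu_j)_+S_{s(g-hj)}+(\mp\nu_j)_+M_{s(g-hj)}\big\}(d\theta)\,dg.\end{aligned}$$

Under both laws, $g$ has the symmetric density $\gamma=(1-\alpha)\phi+\gamma_1$, and $\theta-sg\in d\mathbb Z$. By Lemma 1(a) and Chebyshev's inequality, $\pi_\pm=P_\pm(\theta\ne sg)$ lies in $[\lambda,4\lambda]$. Also
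$$(P_+-P_-)(dg,d\theta)=\beta\sum_j\nu_j\chi(g-hj)\big(S_{s(g-hj)}-M_{s(g-hj)}\big)(d\theta)\,dg.\tag{10}$$
On the line $\theta=sg$, only the term $j=0$ contributes a large atom. Since $dT\le c_1$, for small $c_1$ we get
$$\pi_--\pi_+\ge\beta\Big(1-2\lambda-C_0dT\sum_j|\nu_j|\Big)\ge\beta/2.\tag{11}$$

**Step 3: An augmented experiment.** Draw $\mathbf u$ uniformly from the unit sphere, independently of $\mathbf w$. Independently for each $i$, draw $(g_i,\theta_i)$ from $P_+$ or $P_-$, and set
$$\mathbf x_i=g_i\mathbf u+(\mathbf I-\mathbf u\mathbf u')\mathbf n_i,\qquad X_i=\theta_i+\varsigma\varepsilon_i,$$
where $\mathbf n_i$ and $\varepsilon_i$ are independent standard normal. We observe the rows $(\mathbf x_i,X_i)$ and
$$\mathbf Y=\rho\mathbf w/\sqrt k-s\mathbf u.$$
For now, each row may have its own fixed sign. Call the joint law $P$.

Let $Q$ give $(\mathbf u,\mathbf Y)$ the same law, but make the rows independent of $(\mathbf u,\mathbf Y)$ and of each other, with law $Q_1=N(\mathbf 0,\mathbf I_k)\otimes\bar f$. Given $\mathbf u$, one row has a density of the form $\mathcal L_\pm(\mathbf x'\mathbf u,X)$ relative to $Q_1$. Lemma 1(b) gives
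$$\mathcal L_\pm\le C\gamma/\phi\le Ce^{G^2/2},\qquad E_{Q_1}|\mathcal L_\pm-1|\le CK^{-100}.$$

Put $\delta=K^{-4}$, so that $\mathcal L_\pm^\delta\le C$. Since $y^{1+\delta}\le y+y^\delta(y-1)_+$ for $y\ge0$, we have $E_{Q_1}\mathcal L_\pm^{1+\delta}\le1+CK^{-100}$. Multiplying over rows and then using Hölder's inequality gives, for every event $\mathcal E$,
$$E_Q\Big(\frac{dP}{dQ}\Big)^{1+\delta}\le e^{CkK^{-99}},\qquad P(\mathcal E)\le e^{CkK^{-99}}Q(\mathcal E)^{\delta/2}.\tag{12}$$

**Step 4: The hidden direction stays uncertain.** Let $\mathcal O$ consist of $\mathbf Y$ and any fixed subset of the rows. Let $\mathbf u^*$ be a conditionally independent draw from the $P$-posterior of $\mathbf u$ given $\mathcal O$. We claim that
$$P(|\mathbf u'\mathbf u^*|>q)\le e^{-kK^{-13}}.\tag{13}$$

Generate $\mathbf u^*$ from $\mathcal O$ by the same kernel under $Q$, so that (12) still applies. Under $Q$, the vectors $\mathbf u$ and $\mathbf u^*$ are independent given $\mathbf Y$. The component $\mathbf u_\perp$ of $\mathbf u$ orthogonal to $\mathbf Y$ has a uniform direction in that hyperplane and norm at most one. Hence
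$$Q(|\mathbf u_\perp'\mathbf u^*|>q/2)\le2e^{-(k-1)q^2/8}.$$
By (9) and (12), the $P$-probability of this event is at most $2e^{-ckK^{-12}}$.

Next,
$$\mathbf u'\mathbf u^*=\mathbf u_\perp'\mathbf u^*+(\mathbf Y'\mathbf u)(\mathbf Y'\mathbf u^*)/\|\mathbf Y\|^2.$$
Under $P$, the pairs $(\mathbf u,\mathbf Y)$ and $(\mathbf u^*,\mathbf Y)$ have the same law, and $\mathbf Y'\mathbf u\sim N(-s,\rho^2/k)$. By (9) and $\rho^2\ge1/2$, outside an event of probability $Ce^{-ckq}$ we have
$$|\mathbf Y'\mathbf u|\le\sqrt q/4,\qquad |\mathbf Y'\mathbf u^*|\le\sqrt q/4,\qquad \|\mathbf Y\|\ge1/2.$$
The second term is then at most $q/4$ in absolute value. Since $kK^{-13}\ge m^{0.9}$, this proves (13).

**Step 5: Exchanging one row.** Let $\mathrm{He}_l$ be the monic Hermite polynomials. The identity $\mathrm{He}_l(g)=E(g+\mathrm i\varepsilon_1)^l$ and Minkowski's inequality give, for $|g|\le G$ and $l\ge1$,
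$$\frac{\mathrm{He}_l(g)^2}{l!}\le\frac{(G+\sqrt l)^{2l}}{l!}\le\{2e(G^2/l+1)\}^l.\tag{14}$$

Consider two sign patterns that differ only in row $i$. Let $\mathcal O$ contain $\mathbf Y$ and all other rows. The law of $(\mathbf u,\mathcal O)$ is the same for both patterns, and row $i$ is independent of $\mathcal O$ given $\mathbf u$. With $\Delta=\mathcal L_+-\mathcal L_-$, the distance between the two laws of the observations satisfies
$$2\,\mathrm{TV}=E_{\mathcal O}\int\big|E[\Delta(\mathbf x'\mathbf u,X)\mid\mathcal O]\big|\,Q_1(d\mathbf x,dX).$$
The Cauchy–Schwarz inequality and the Hermite expansion for a correlated normal pair yield
$$4\,\mathrm{TV}^2\le E\sum_{l\ge0}a_l(\mathbf u'\mathbf u^*)^l,\qquad a_l=\frac1{l!}\int\Big(\int\Delta(g,X)\mathrm{He}_l(g)\phi(g)\,dg\Big)^2\bar f(X)\,dX.$$

By (10),
$$\Delta(g,X)\phi(g)=\beta\sum_j\nu_j\chi(g-hj)\,\Xi(g-hj,X),$$
where $\Xi(a,\cdot)=\{(S_{sa}-M_{sa})*\phi_\varsigma\}/\bar f$ is bounded by $C$. This has three consequences.

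- Substituting $g=a+hj$ and using Lemma 2 gives $a_l=0$ for $l\le2J$.
- By (8) and (14), $a_lq^l\le Ce^{-l}$ for $l>2J$.
- By Parseval's identity, $\sum_la_l\le Ce^{G^2/2}$.

Splitting according to the event in (13), and using $G^2\le m^{0.02}$, we obtain
$$4\,\mathrm{TV}^2\le Ce^{-2J}+Ce^{G^2/2-kK^{-13}}\le Cm^{-4}.$$
After $m$ exchanges, the all-plus and all-minus laws of the observations are at most $C/m$ apart.

**Step 6: The planted loadings look random.** We show that the law of $(\mathbf x_i)_{i\le m}$, which does not depend on the signs, is $o(1)$ in TV from the standard normal law. Its density relative to that law is $E_{\mathbf u}\mathcal M(\mathbf u)$, where
$$\mathcal M(\mathbf u)=\prod_i(\gamma/\phi)(\mathbf x_i'\mathbf u).$$
We use a truncated second moment. Put $y=\exp(kK^{-10}/8)$ and $\tilde{\mathcal M}=\mathcal M\mathbf 1\{\mathcal M\le y\}$. By (12) and Jensen's inequality,
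$$E_Q(\mathcal M-\tilde{\mathcal M})\le y^{-\delta}e^{CkK^{-99}}\to0.$$

Let $\mathbf u_1,\mathbf u_2$ be independent uniform unit vectors, with inner product $\varrho$. For $l\ge1$ the Hermite coefficients of $\gamma/\phi$ come only from $\gamma_1$, and the first one vanishes by symmetry. If $|\varrho|\le K^{-5}$, then (14) gives
$$E_Q[\mathcal M(\mathbf u_1)\mathcal M(\mathbf u_2)\mid\mathbf u_1,\mathbf u_2]\le\Big(1+\alpha^2\sum_{l\ge2}\{2e(G^2+1)|\varrho|\}^l\Big)^m\le e^{Cm\alpha^2G^4\varrho^2}.$$
Since $m\alpha^2G^4=o(k)$, the expectation of the right side tends to one by (6).

After truncation, the event $|\varrho|>K^{-5}$ contributes at most $2y^2e^{-kK^{-10}/2}=o(1)$. Thus $E_{\mathbf u}\tilde{\mathcal M}$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It follows that $E_{\mathbf u}\mathcal M\to1$ in $L^1(Q)$.

**Step 7: Return to model (2).** Set
$$\mathbf b_i=\mathbf x_i/\|\mathbf x_i\|,\qquad \xi_i=\sqrt k/\|\mathbf x_i\|,\qquad \mu_i=\xi_i(\theta_i-sg_i).$$
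By Step 6 and $k\ge m^{0.99}$, all $\xi_i$ lie in $[1/2,2]$ with probability tending to one. On that event every nonzero $|\mu_i|$ is at least $d/2\ge c\tau$. Moreover,
$$\xi_i(X_i+\mathbf x_i'\mathbf Y)=\mu_i+\rho\mathbf b_i'\mathbf w+\xi_i\varsigma\varepsilon_i.$$
Add independent $N(0,\sigma^2-\xi_i^2\varsigma^2)$ noise and call the result $Z_i$. Because $\mathbf w$ and $\boldsymbol\varepsilon$ are independent of $(\mathbf x_i,\mu_i)_{i\le m}$, the vector $\mathbf Z$ follows (2). On the exceptional event, draw $\mathbf Z$ from (2) directly.

We now have two priors for $\boldsymbol\mu$ given $\mathbf B$, with a common marginal law of $\mathbf B$. By Step 5, the two laws of $(\mathbf B,\mathbf Z)$ are $o(1)$ apart. Also $\pi(\boldsymbol\mu)-\pi_\pm\to0$ in probability, as $m\pi(\boldsymbol\mu)$ is binomial.

By Markov's inequality, these properties and the floor $c\tau$ hold conditionally on $\mathbf B$, outside a set of $\mathbf B$ of probability $o(1)$. By Step 6, that set also has probability $o(1)$ for random loadings. Together with (11) and $4\lambda<\bar\pi$, this proves the theorem. ∎

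### A.4 Proof of Bound for the Major Vector (Theorem 2)

Use the construction of Section A.3 with the same $\varsigma,T,s$, but with $\beta=0$, $d=s$ and $q=1/4$. Now $\gamma=\phi$ and $\mathcal L_\pm\le C$, so the $\mathbf x_i$ are exactly standard normal. Conditions (9) and (12) hold, and therefore so does (13), with $\mathcal O$ containing all rows. With probability tending to one, $\boldsymbol\mu\in\Theta(s/2)$ and $\mathbf Z$ is generated from $\mathcal O$ as in Step 7.

Given $\hat{\boldsymbol\eta}$, write $\mathbf P\hat{\boldsymbol\eta}=\sqrt k\,\mathbf B(\mathbf Y+s\hat{\mathbf u})$. The major vector is $\boldsymbol\eta=\sqrt k\,\mathbf B(\mathbf Y+s\mathbf u)+\sigma\mathbf P\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ now denotes the error in (2). So (7) gives
$$m^{-1/2}\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|\ge\frac{s}{\sqrt{12}}\|\hat{\mathbf u}-\mathbf u\|-O_P(\sigma/\sqrt K).$$
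The last term is $o_P(s)$, and $s\asymp\sigma/\sqrt\ell$.

If $\mathbf u$ and $\mathbf u^*$ both lie within $1/2$ of $\hat{\mathbf u}$, then $\mathbf u'\mathbf u^*\ge1/2$. Hence every $\hat{\mathbf u}$ generated from $\mathcal O$ satisfies
$$P(\|\hat{\mathbf u}-\mathbf u\|\le1/2\mid\mathbf B)^2\le P(\mathbf u'\mathbf u^*\ge1/2\mid\mathbf B).$$
The right side does not depend on the estimator, and it tends to zero in probability by (13). ∎

### A.5 Proof of Uniform Consistency (Theorem 3)

All probability bounds in this section are uniform over $\Theta(r)$.

**The pilot.** Suppose $\mathbf z=\boldsymbol\mu+\sqrt k\,\mathbf B\mathbf a_0+\varsigma\boldsymbol\varepsilon$, where we condition on the factors so that $\mathbf a_0$ is fixed. Let
$$\bar\Pi(\mathbf a)=E\Pi(\mathbf a)=1-\frac1m\sum_i\Psi\big(t_0\{\mu_i+\sqrt k\,\mathbf b_i'(\mathbf a_0-\mathbf a)\}\big).$$

By (5), applied to the transform $\zeta(1-|\zeta|)_+e^{\ell\zeta^2/8}$, the function $\kappa_\varsigma(t_0,\cdot)$ has total variation at most $C\ell K^{1/8}$. Write this function as an integral of indicators of half-lines. Then apply the VC bound of Section A.1 to half-spaces and the points $(\mathbf b_i,z_i)$. This gives
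$$E\sup_{\mathbf a}|\Pi(\mathbf a)-\bar\Pi(\mathbf a)|\le C\ell K^{-3/8}\to0.$$
Since $\bar\Pi(\mathbf a_0)\le\pi$, it follows that $\bar\Pi(\hat{\mathbf a})\le\pi+o_P(1)$.

On the other hand, Condition 1 and (6) give, for every $x>0$,
$$1-\bar\Pi(\hat{\mathbf a})\le\pi+x+K^{-1/3}+4(xt_0\|\hat{\mathbf a}-\mathbf a_0\|)^{-2}.$$
Taking $x=(1-2\bar\pi)/2$ shows that, with probability tending to one,
$$\|\hat{\mathbf a}-\mathbf a_0\|\le C\varsigma/\sqrt\ell.\tag{15}$$

If $\Lambda\le10\ell$, then $rt_0\to\infty$. By (15) and Condition 1, only $o(m)$ indices have $\sqrt k|\mathbf b_i'(\hat{\mathbf a}-\mathbf a_0)|>r/2$. Each remaining non-null index has a $\Psi$ term of at most $16/(rt_0)^2$. Hence $\bar\Pi(\hat{\mathbf a})\ge\pi-o_P(1)$, which proves the theorem in this case.

From now on $\Lambda>10\ell$, so that $K\le m^{1/10}$ and $k\ge m^{9/10}$. Put $\epsilon=\sqrt{\tau/r}\to0$. Then $t^2\sigma^2=\epsilon^2\Lambda$ and $tr=1/\epsilon$.

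**The remaining error.** Write $\boldsymbol\Delta=\mathbf P\boldsymbol\mu-\mathbf h=\sqrt k\,\mathbf B\boldsymbol\delta$. If $\boldsymbol\varepsilon^+$ is the standardized residual noise of $\mathbf Z^+$, then
$$\boldsymbol\delta=\hat{\mathbf a}-\mathbf a_0-\sqrt{2/k}\,\sigma(\mathbf B'\mathbf B)^{-1}\mathbf B'\boldsymbol\varepsilon^+.$$
By (7), the last term has mean square at most $24\sigma^2/K$. With (15), this gives $\|\boldsymbol\delta\|\le C\sigma/\sqrt\ell$ with probability tending to one.

Condition on such a value of $\mathbf Z^+$. Since $\mathbf P$ commutes with $\boldsymbol\Sigma$, the vectors
$$\mathbf U\sim N\big(\boldsymbol\mu-\boldsymbol\Delta,\ 2\sigma^2(\mathbf I-\mathbf P)\big),\qquad \mathbf V\sim N(\boldsymbol\Delta,\ 2\boldsymbol\Gamma)$$
are independent.

**Bias.** We claim that, uniformly in $|\xi|\le t$,
$$\sum_j|c_j(\xi)|\le K^{1/4},\qquad \frac1m\sum_i|A_\xi(\Delta_i)-e^{\mathrm i\xi\Delta_i}|\to0.\tag{16}$$
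This is immediate if $t\le\Omega$, so suppose $t>\Omega$.

Then $\sigma^2L<100\epsilon^2\Lambda$, and hence $10\ell<\Lambda\le2(\ell+\ell^2/D)$. It follows that $\ell>4D$, that $n\ge2$, and that $\Lambda\le3\ell^2/D\le12n\ell$. Therefore
$$\frac{t^2\|\boldsymbol\delta\|^2}{n}\le C\epsilon^2,\qquad \Big(\frac t\Omega\Big)^2\le\frac{300\epsilon^2\ell^2}{\sigma^2L}\le e^D.$$
The binomial expansion of (3) now gives
$$\sum_j|c_j(\xi)|=\max(1,|\xi|/\Omega)^n\le e^{nD/2}\le K^{1/4}.$$

Let $z$ be the base of the power in (3), and put $v=t^2x^2/n$. Then $|z|^2\le1+v/n$. Comparing both $z$ and $e^{\mathrm i\xi x/n}$ with $1+\mathrm i\xi x/n$ shows that they differ by at most $3v/(2n)$. Thus
$$|A_\xi(x)-e^{\mathrm i\xi x}|\le\min\{\tfrac32ve^{v/2},\,2K^{1/4}\}\le\min\{e^{2v}-1,\,2K^{1/4}\}.$$
The right side is nondecreasing in $|x|$ and bounded by $2K^{1/4}$. By Condition 1 and integration by parts, its average over $x=\Delta_i$ is at most
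$$Ee^{C\epsilon^2\vartheta^2}-1+2K^{1/4-1/3}.$$
This tends to zero by (6), which proves (16).

The conditional mean of the integral in (4) is therefore
$$\frac1m\sum_i\int_{-1}^1(1-|\zeta|)e^{\mathrm it\zeta(\mu_i-\Delta_i)}A_{t\zeta}(\Delta_i)\,d\zeta=\frac1m\sum_i\Psi(t\mu_i)+o(1).$$
Since $tr\to\infty$, this equals $1-\pi+o(1)$.

**Variance.** For $|\xi|\le t$ and $|\omega|\le\Omega$, the vector $\xi\mathbf U+\omega\mathbf V$ has covariance
$$\mathbf C=2\xi^2\sigma^2(\mathbf I-\mathbf P)+2\omega^2\boldsymbol\Gamma.$$
Since $\mathbf 0\preceq\boldsymbol\Gamma\preceq\boldsymbol\Sigma$, we have $|C_{ij}|\le2\epsilon^2L+L/50\le L/20$. Condition 2 then gives
$$\operatorname{Var}W(\xi,\omega)\le m^{-2}\sum_{i,j}|e^{C_{ij}}-1|\le m^{1/20}\,\frac{\|\mathbf C\|_F}{m}\le CL^2m^{-2/5}.$$
By (16) and Minkowski's inequality, the integral in (4) has standard deviation at most $CLK^{1/4}m^{-1/5}\to0$.

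Hence $\hat\pi-\pi\to0$ in probability, uniformly over $\Theta(r)$. Both quantities lie in $[0,1]$, so the convergence also holds in mean. ∎
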